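# Cross-Validation for Robust Compositional Covariance Estimation without Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The M-COAT estimator of a sparse basis covariance matrix is designed for data with only four moments, but its cross-validation guarantee assumes an elliptical distribution. We ask what cross-validation delivers without that assumption, for one sample split and the normalized squared Frobenius loss. With $p\ge n$, a fixed number of candidates and a covariance matrix of bounded spectral norm, the optimal remainder in the oracle inequality is of order $n^{-1/2}$. When $\log p=o(\sqrt n)$, cross-validated M-COAT can incur this loss at the identity matrix, although the next grid point has loss $O(\log p/n)$. For soft thresholding at levels of order at least $\sqrt{\log p/n}$, randomly rescaling the grid produces a phase transition. The usual rate is restored if $\log p/(\log n)^2\to\infty$, and it can be missed by a power of $n$ if $\log p=O((\log n)^2)$. With six moments it is restored for all $p\ge n$. Finally, on grids of size $o(\log p)$, a penalized validation rule attains the usual rate under four moments, without knowledge of the moment bound.

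## 1. Introduction

Compositional data, such as the sales shares of products in a store, record only relative sizes. Dependence among their components is described by the covariance matrix of a latent log-basis. Cao, Lin, and Li (2019) estimated this matrix by thresholding under sub-Gaussian tails. Li, Srinivasan, Chen, and Xue (2023) proposed M-COAT, which thresholds a Huber-type pilot estimator and requires only bounded fourth moments of the coordinates.

The proper threshold depends on the unknown moment bound, so Li et al. (2023) choose it by cross-validation. Their guarantee for this choice, Theorem 4 of their article, adds the assumption that the log-basis is elliptical. This is a strong restriction, since a single scalar must then generate the heavy tails of all coordinates.

Other guarantees for covariance cross-validation are also restrictive. Bickel and Levina (2008) and Cai and Liu (2011) treated Gaussian data, and Lamrani, Collins, and Bouchaud (2025) treated rotationally invariant models. Boileau et al. (2023) allowed arbitrary dependence for bounded data, but their remainder is of order at least $p/n$ in our normalization. Ke et al. (2019), Wang et al. (2021), and He and Yan (2026) developed data-driven choices of the robustification level, which is a different parameter from the threshold.

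In this article, we ask whether the moment condition that justifies M-COAT also justifies its tuning. It does not, and we determine the size of the gap. Our results have three parts.

1. **A fixed grid.** For $p\ge n$, finitely many candidates and bounded spectral norm, cross-validation satisfies an oracle inequality with remainder $n^{-1/2}$. M-COAT itself can incur this loss, with probability as close to one as desired.
2. **A randomly rescaled grid.** In the same setting, for soft thresholding at levels of the theoretical order, the slow term becomes $n^{-1/2}\exp(-c\sqrt{\log p})$. A lower bound of the same form places a phase transition at $\log p\asymp(\log n)^2$.
3. **A penalized criterion.** A small change to the validation rule gives an oracle inequality with a fast remainder under sparsity and four moments.

The lower bounds use an outlier too rare to appear in the sample, a device due to Bahadur and Savage (1956) and used for mean estimation by Devroye et al. (2016). Such an outlier moves covariances by only $n^{-1/2}$, which is below the threshold. We combine it with a second component whose Huber bias carries the affected entries to the threshold.

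Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1. The Compositional Framework

Let $\mathbf Y\in\mathbb R^p$ be the log-basis, with covariance matrix $\Sigma=(\sigma_{uv})$. We observe $n$ independent copies of the composition $X_u=e^{Y_u}/\sum_ve^{Y_v}$. Its centered log-ratio transform is $\mathbf Z=A\mathbf Y$, where $A=I-\Pi$ and $\Pi=\mathbf 1\mathbf 1^T/p$. Thus $\mathbf Z$ has covariance matrix $\Gamma=A\Sigma A$.

We write $|\cdot|_1$, $|\cdot|_{1,\rm off}$ and $|\cdot|_{\max}$ for entrywise norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The identity $\Sigma-\Gamma=\Sigma\Pi+\Pi\Sigma A$ gives

$$\|\Gamma-\Sigma\|_F\le2\|\Sigma\|_2,\qquad |\Gamma-\Sigma|_{\max}\le\frac3p\max_u\sum_v|\sigma_{uv}|. \tag{1}$$

For $r\ge4$, our moment condition is

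$$\max_uE|Z_u|^r\le\kappa^{r/2}. \tag{$M_r$}$$

The case $r=4$ is the condition of Li et al. (2023). For $0\le q<1$ and $s\ge1$, the class $U(q,s,M)$ contains the positive-definite matrices with $\max_u\sigma_{uu}\le M$ and $\max_u\sum_v|\sigma_{uv}|^q\le s$. Put

$$L(T)=p^{-1}\|T-\Sigma\|_F^2,\qquad a_n=\sqrt{\log p/n}.$$

The benchmark for $L$ is $sa_n^{2-q}$, the Gaussian minimax rate under the conditions of Cai and Zhou (2012).

### 2.2. The Estimators

Let $\psi_H(x)=\min\{\max(x,-H),H\}$. Let $\hat\mu_u$ and $\hat\mu_{uv}$ be roots of $\sum_i\psi_H(Z_{iu}-\cdot)$ and $\sum_i\psi_H(Z_{iu}Z_{iv}-\cdot)$. The pilot estimator is $\hat\Gamma_H=(\hat\mu_{uv}-\hat\mu_u\hat\mu_v)$. M-COAT is $T_\lambda(\hat\Gamma_H)$, where

$$T_\lambda(G)=\arg\min_{T\succeq\varepsilon I}\ \tfrac12\|T-G\|_F^2+\lambda|T|_{1,\rm off}$$

is the operator of Xue, Ma, and Zou (2012). As a proximal map, $T_\lambda$ is 1-Lipschitz in the Frobenius norm. It agrees with off-diagonal soft thresholding, denoted by $S_\lambda$, whenever $S_\lambda(G)\succeq\varepsilon I$.

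### 2.3. Cross-Validation Procedures

Split the sample once into parts of sizes $n_1,n_2\ge\max(2,n/10)$. The first part gives symmetric *candidates* $\hat\Sigma_1,\dots,\hat\Sigma_J$, such as thresholded versions of its pilot $\hat\Gamma_{1,H}$. The second gives the unbiased sample covariance matrix $\hat\Gamma_2$ of $\mathbf Z$. The rule of Li et al. (2023) is

$$\hat\jmath\in\arg\min_j\|\hat\Sigma_j-\hat\Gamma_2\|_F^2. \tag{2}$$

We also propose a penalized rule. Given $\mu>0$, threshold each candidate once more, setting $\tilde\Sigma_j=T_{2\mu}(\hat\Sigma_j)$, and choose

$$\tilde\jmath\in\arg\min_j\ \|\tilde\Sigma_j-\hat\Gamma_2\|_F^2+2\mu|\tilde\Sigma_j|_{1,\rm off}. \tag{3}$$

## 3. Theoretical Properties

### 3.1. The Exact Rate on a Fixed Grid

**Theorem 1.** Suppose that $(M_4)$ holds and $\|\Sigma\|_2\le B$. For arbitrary candidates and $\alpha,\eta\in(0,1]$, with probability at least $1-\alpha$,

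$$L(\hat\Sigma_{\hat\jmath})\le(1+\eta)\min_jL(\hat\Sigma_j)+\frac C\eta\left(\frac{J^2\kappa B}{\alpha^2\sqrt n}+\frac{B^2}p\right),$$

where $C$ is an absolute constant.

The remainder does not grow with $p$, but it is much larger than $1/n$. Theorem 2 shows that M-COAT can incur it. Below, $C_*$ is a sufficiently large absolute constant.

**Theorem 2.** Fix $\alpha\in(0,1)$, $J\ge2$, $K_0>0$ and $C_1\ge C_*(1+K_0)$. Let $H=K_0/a_n$, $\lambda_0=C_1a_n$ and $\varepsilon\le1/2$. Suppose that $p\ge n$ and $\log p=o(\sqrt n)$. There are a constant $\kappa$ and, for all large $n$, a law with $\Sigma=I$ satisfying $(M_4)$ for which the following hold.

(i) For any $J$ candidates that include $T_{\lambda_0}(\hat\Gamma_{1,H})$, with probability at least $1-\alpha$,
$$L(\hat\Sigma_{\hat\jmath})\ge n^{-1/2}.$$

(ii) For the candidates $\hat\Sigma_j=T_{j\lambda_0}(\hat\Gamma_{1,H})$, refitting on the full sample does not help. With probability at least $1-\alpha$,
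$$L\big(T_{\hat\jmath\lambda_0}(\hat\Gamma_H)\big)\ge n^{-1/2},\qquad\text{whereas}\qquad L(\hat\Sigma_2)=O(\log p/n).$$

Thus ellipticity cannot be replaced by $(M_4)$ in Theorem 4 of Li et al. (2023).

The proof also gives two laws whose samples coincide with high probability and whose covariance matrices are at loss of order $n^{-1/2}$ from each other. This part of the construction is valid for every $p\ge n$. Taking those two matrices as candidates shows that no rule, however robust, improves the order $n^{-1/2}$ under the assumptions of Theorem 1.

### 3.2. A Phase Transition on Randomly Rescaled Grids

The law in Theorem 2 is adapted to one grid point. It is therefore natural to hide the grid by rescaling it at random.

**Theorem 3.** Suppose that $p\ge n$, $(M_r)$ holds, $\Sigma\in U(q,s,M)$ and $\|\Sigma\|_2\le B$. Let $\hat\Sigma_j=S_{\omega\lambda_j}(G_j)$, where the $G_j$ are arbitrary symmetric pilots from the training sample, the constants $\lambda_j$ satisfy $\lambda_j\ge c_0a_n$ for some $c_0>0$, and $\omega$ is an independent uniform variable on $[1,2]$. For $\alpha,\eta\in(0,1]$, with probability at least $1-\alpha$,

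$$L(\hat\Sigma_{\hat\jmath})\le(1+\eta)\min_jL(\hat\Sigma_j)+C\big(sn^{q/2-1}+R_n\big),$$

where

$$R_n=\begin{cases}n^{-1/2}\exp(-c\sqrt{\log p}),&r=4,\\[2pt] n^{-1}\{(\log n)^2/\log p\}^{2/(r-4)},&r>4.\end{cases}$$

The constants $c,C>0$ depend only on $\alpha,\eta,J,\kappa,B,r,c_0$.

**Theorem 4.** Take $\alpha,J,H,\lambda_0,\varepsilon$ as in Theorem 2, and fix $\gamma>0$. Suppose that $p\ge n$ and $\gamma\sqrt{\log p}\le\frac12\log n$. There are a constant $\kappa$ and, for all large $n$, a law with $\Sigma=I$ satisfying $(M_4)$ with the following property. For every $\lambda\in[\lambda_0,2\lambda_0]$ and any $J$ candidates that include $S_\lambda(\hat\Gamma_{1,H})$ or $T_\lambda(\hat\Gamma_{1,H})$, with probability at least $1-\alpha$,

$$L(\hat\Sigma_{\hat\jmath})\ge n^{-1/2}\exp(-\gamma\sqrt{\log p}),$$

while thresholding $\hat\Gamma_{1,H}$ at any level of at least $4\lambda_0$ gives loss $O(\log p/n)$.

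These two results locate the transition under four moments.

- If $\log p/(\log n)^2\to\infty$, then $R_n=o(1/n)$ for every $\kappa$. The remainder is of smaller order than the benchmark.
- If $\log p=O((\log n)^2)$, a small $\gamma$ gives loss at least $n^{-3/4}$ on the grid $\{\omega\lambda_0,4\omega\lambda_0\}$. The best point of that grid has loss $O(\log p/n)$.

For $r>4$, we have $R_n\le\log p/n$ whenever $\log p\ge(\log n)^{4/(r-2)}$. In particular, six coordinatewise moments suffice for all $p\ge n$.

### 3.3. Guarantees for Penalized Cross-Validation

The penalized rule needs neither randomization nor a bound on $\|\Sigma\|_2$, and it covers M-COAT with its eigenvalue constraint.

**Theorem 5.** Suppose that $(M_4)$ holds, $\Sigma\in U(q,s,M)$, $\Sigma\succeq\varepsilon I$ and $6M^{1-q}s/p\le\mu\le1$. For arbitrary candidates, with probability at least $1-CJ\kappa^2/(n\mu^2)$,

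$$L(\tilde\Sigma_{\tilde\jmath})^{1/2}\le\min_jL(\hat\Sigma_j)^{1/2}+13\,(s\mu^{2-q})^{1/2},$$

where $C$ is an absolute constant.

**Corollary 1.** Suppose that $(M_4)$ holds, $\Sigma\in U(q,s,M)$ and $\Sigma\succeq\varepsilon I$, with $\kappa,q,M$ fixed. Let $a_n\to0$, $s=o(pa_n)$, $J\to\infty$ and $J=o(\log p)$. Take $H=1/a_n$, $\hat\Sigma_j=T_{ja_n}(\hat\Gamma_{1,H})$ and $\mu=a_n$. Then

$$L(\tilde\Sigma_{\tilde\jmath})=O_p\big(s(\log p/n)^{1-q/2}\big).$$

This procedure uses none of $\kappa,q,s,M$. One may also take $\sqrt{J/n}+s/p\ll\mu\ll a_n$. Theorem 5 then bounds the loss by $1+o_p(1)$ times the oracle loss, whenever the latter is at least of the benchmark order.

## 4. Conclusion

Four moments suffice for a well-tuned M-COAT, but ordinary cross-validation can turn a loss of order $\log p/n$ into one of order $n^{-1/2}$. Random rescaling removes this effect in very high dimensions or under six moments, and rule (3) removes it under four moments.

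Our upper bounds concern estimators fitted on the training part of one split. Theorem 3 is proved for soft thresholding without the eigenvalue constraint, and we do not know whether its logarithmic factor is sharp for $r>4$. We have not studied the procedures numerically.

## Supplementary Materials

### S.1. Three Lemmas

**Lemma 1.** Assume $(M_r)$, and let $B\ge\|\Sigma\|_2$. For a deterministic symmetric $D$, put $W(D)=\langle D,\hat\Gamma_2-\Gamma\rangle$. With $\theta=2/(r-2)$ and an absolute constant $C$:

(a) $\|W(D)\|_{L^2}\le Cn^{-1/2}\kappa|D|_1$;

(b) $E|W(D)|\le Cn^{-1/4}\sqrt{\kappa Bp}\,\|D\|_F$;

(c) $\|W(D)\|_{L^2}\le Cn^{-1/2}(\kappa|D|_1)^\theta\big(\sqrt{\kappa Bp}\,\|D\|_F\big)^{1-\theta}$.

*Proof.* Let $V=(\mathbf Z-\mathbf Z')/\sqrt2$, with $\mathbf Z'$ an independent copy, and let $Q=V^TDV$. The matrix $\hat\Gamma_2$ is an average, over permutations, of means of $\lfloor n_2/2\rfloor$ independent copies of $VV^T$ (Hoeffding 1963). By convexity, it suffices to bound the centered mean of that many copies of $Q$.

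Minkowski's inequality gives $\|Q\|_{L^{r/2}}\le2\kappa|D|_1$. Next, $|Q|\le\|V\|\,\|DV\|$, where $\|V\|$ has $L^r$ norm at most $\sqrt{2\kappa p}$ and $E\|DV\|^2\le B\|D\|_F^2$. Hölder's inequality gives

$$\|Q\|_{L^{2r/(r+2)}}\le\sqrt{2\kappa Bp}\,\|D\|_F. \tag{4}$$

Since $\frac12=\theta\frac2r+(1-\theta)\frac{r+2}{2r}$, interpolating between these two bounds controls $\|Q\|_{L^2}$ and proves (c). As $(M_r)$ implies $(M_4)$, taking $r=4$ proves (a).

For (b), use (4) with $r=4$ and the inequality of von Bahr and Esseen (1965): $E|\sum_i\xi_i|^{4/3}\le2\sum_iE|\xi_i|^{4/3}$ for independent centered variables. ∎

**Lemma 2.** Let $E\xi^2\le\nu^2$ and $H\ge4\nu$. Let $\hat\mu$ be a Huber root computed from $N$ copies of $\xi$. For $16\nu^3/H^2\le t\le H/4$,

$$P\big(|\hat\mu-E\psi_H(\xi)|>t\big)\le2\exp\{-Nt^2/(8\nu^2+3Ht)\}.$$

Also, $|E\psi_H(\xi)-E\xi|\le\nu^2/H$.

*Proof.* Put $f(x)=E\psi_H(\xi-x)$, so that $|f(0)|\le\nu$. Almost everywhere on $[-H/2,H/2]$,
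$$-f'(x)=P(|\xi-x|<H)\in[1-4\nu^2/H^2,\,1].$$
Hence $f(f(0)+t)\le-t+4\nu^2(\nu+t)/H^2\le-t/2$. The variable $\psi_H(\xi-x)$ lies in $[-H,H]$ and has variance at most $\nu^2$. Bernstein's inequality and the monotonicity of the estimating equation give the upper tail. The lower tail is symmetric. The last claim follows from $|\psi_H(x)-x|\le x^2/H$. ∎

**Lemma 3.** Let $\Sigma\in U(q,s,M)$, $0<\mu\le1$ and $w^2=2ps\mu^{2-q}$. Let $\mathcal A$ consist of the diagonal and the pairs with $|\sigma_{uv}|>\mu$. Then $\mu^2|\mathcal A|$, $\mu|\Sigma_{\mathcal A^c}|_1$ and $\|\Sigma_{\mathcal A^c}\|_F^2$ are all at most $w^2$. Writing $\Delta(T)=|T|_{1,\rm off}-|\Sigma|_{1,\rm off}$, every symmetric $T$ satisfies

$$\mu|T-\Sigma|_1\le\mu\Delta(T)+2w\|T-\Sigma\|_F+2w^2. \tag{5}$$

*Proof.* The first claims follow from $|\mathcal A|\le p+ps\mu^{-q}$ and $|\Sigma_{\mathcal A^c}|_1\le ps\mu^{1-q}$. With $D=T-\Sigma$, the triangle inequality gives $|D|_1\le\Delta(T)+2|D_{\mathcal A}|_1+2|\Sigma_{\mathcal A^c}|_1$. Apply Cauchy–Schwarz to $|D_{\mathcal A}|_1$. ∎

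### S.2. Proof of Theorem 1

Put $D_j=\hat\Sigma_j-\Sigma$ and $d_j=\|D_j\|_F$. By (2), for every $j$,

$$d_{\hat\jmath}^2-2\langle D_{\hat\jmath},\hat\Gamma_2-\Sigma\rangle\le d_j^2-2\langle D_j,\hat\Gamma_2-\Sigma\rangle. \tag{6}$$

Condition on the training sample. By Lemma 1(b), Markov's inequality and (1), with probability at least $1-\alpha$,

$$|\langle D_j,\hat\Gamma_2-\Sigma\rangle|\le h\,d_j\ \text{ for all }j,\qquad h=\frac{CJ}{\alpha}\sqrt{\kappa Bp}\,n^{-1/4}+2B. \tag{7}$$

Then $d_{\hat\jmath}^2-d_j^2\le2h(d_{\hat\jmath}+d_j)$, so $d_{\hat\jmath}\le d_j+2h$. Therefore $d_{\hat\jmath}^2\le(1+\eta)d_j^2+8h^2/\eta$. ∎

### S.3. The Construction for Theorems 2 and 4

Both theorems have $p\ge n$ and $a_n^2=o(n^{-1/2})$. Let $\delta=\beta/\sqrt n$, where $\beta$ is a large constant chosen later, so that $\delta=o(\lambda_0)$. Throughout, $n$ is large.

**The law.** Choose disjoint blocks of $m\le1/(2\delta)$ coordinates, and give each block a parameter $b\in[\lambda_0,3\lambda_0]$. Define a vector $\mathbf Y^\circ$ with independent blocks as follows, where $\pi=9b/H$.

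- With probability $1-\pi$, the block is centered Gaussian with covariance $\{(1-9b)I_m-\delta\mathbf 1\mathbf 1^T\}/(1-\pi)$.
- With probability $\pi$, it is $\pm\sqrt H(\xi_1,\dots,\xi_m)$, with a fair independent sign. The $\xi_u$ are independent, and equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise.

Coordinates outside the blocks are independent standard Gaussians. Since $E\xi_u=0$ and $E\xi_u^2=1$, the covariance matrix $\Sigma^\circ$ of $\mathbf Y^\circ$ equals $I_m-\delta\mathbf 1\mathbf 1^T$ on each block. Thus $I/2\preceq\Sigma^\circ\preceq I$. The coordinates of $\mathbf Z^\circ=A\mathbf Y^\circ$ have fourth moments at most $\nu^2=16(4+41C_1K_0)$, which does not depend on $\beta$.

Now put $\mathbf Y=\mathbf Y^\circ+\zeta$, with $\zeta$ independent. With probability $1-\pi_0$, where $\pi_0=\alpha/(4n)$, set $\zeta=0$. Otherwise, $\zeta$ equals $\pm\sqrt{\delta/\pi_0}\,\mathbf 1$ on each block, with independent fair signs, and vanishes outside the blocks.

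Then $\Sigma=I$ and $E\zeta_u^4\le4\beta^2/\alpha$, so $(M_4)$ holds with a constant $\kappa$. The samples from $\mathbf Y$ and $\mathbf Y^\circ$ coincide with probability at least $1-\alpha/4$. We therefore work with $\mathbf Y^\circ$ unless stated otherwise.

**The pilot.** Let $G$ be the Huber pilot computed from $n_1$ or from $n$ observations. Call $(u,v)$ an *inner pair* if $u\ne v$ lie in the same block.

**Lemma 4.** With probability tending to one, $\max_u|G_{uu}-1|=O(a_n)$, all off-diagonal entries other than inner pairs satisfy $|G_{uv}|\le\lambda_0$, and all inner pairs satisfy
$$|G_{uv}+b+\delta|\le z_{uv}.$$
Here the random variables $z_{uv}$ lie in $[0,\lambda_0/2]$ and satisfy $P(z_{uv}>t)\le3e^{-nt^2/\tau^2}$ for all $t\ge0$. The constant $\tau$ does not depend on $\beta$.

*Proof.* The product $\xi_u\xi_v$ takes the values $2,-1,1/2$ with probabilities $1/9,4/9,4/9$. Hence $E\psi_H(H\xi_u\xi_v)=-H/9$. Clipping a Gaussian product changes its mean by $O(H^{-2})$. For an inner pair, therefore,
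$$E\psi_H(Y_u^\circ Y_v^\circ)=-\delta-b+o(n^{-1/2}).$$
For other off-diagonal pairs this expectation is zero by independence and symmetry.

The average of the coordinates of $\mathbf Y^\circ$ has variance at most $1/p$. So replacing $\mathbf Y^\circ$ by $\mathbf Z^\circ$ changes each expectation by at most $3/\sqrt p\le3/\sqrt n$. Symmetry gives $E\psi_H(Z_u^\circ)=0$, and Lemma 2 with (1) gives $E\psi_H((Z_u^\circ)^2)=1+O(a_n)$.

Let $e_u$ and $e_{uv}$ be the deviations of the Huber roots from these expectations. For $n^{-1/2}\le t\le\lambda_0$, Lemma 2 bounds their tails by $2e^{-nt^2/\tau_0^2}$, where $\tau_0^2=10(8\nu^2+3C_1K_0)$. If $C_*$ is large, the bound at $t=\lambda_0/4$ is at most $2p^{-3}$.

With probability tending to one, all deviations are thus at most $\lambda_0/4$, and $|\hat\mu_u\hat\mu_v|\le\lambda_0^2=o(n^{-1/2})$. The lemma follows with $z_{uv}=\min(|e_{uv}|,\lambda_0/4)+4/\sqrt n$ and $\tau=\max(8,2\tau_0)$. ∎

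### S.4. Proof of Theorem 2

Use $\lfloor p/m\rfloor$ blocks of size $m=\lfloor1/(2\delta)\rfloor$, all with $b=\lambda_0$. Every diagonal matrix $T$, including $I$, satisfies

$$p^{-1}\|T-\Sigma^\circ\|_F^2\ge\delta/3. \tag{8}$$

Obtain $G'$ from $G$ by setting the inner pairs to $-\lambda_0-\delta$ and the diagonal to that of $\Sigma^\circ$. On the event of Lemma 4, $S_{\lambda_0}(G')=\Sigma^\circ\succeq\varepsilon I$, so $T_{\lambda_0}(G')=\Sigma^\circ$. The Lipschitz property gives

$$\|T_{\lambda_0}(G)-\Sigma^\circ\|_F^2\le\sum_{\rm inner}z_{uv}^2+O(pa_n^2).$$

The sum has expectation at most $3\tau^2pm/n\le2\tau^2p\delta/\beta^2$. For large $\beta$, Markov's inequality shows that

$$p^{-1}\|T_{\lambda_0}(G)-\Sigma^\circ\|_F^2\le\delta/100 \tag{9}$$

for both the training and the full-sample pilot, except with probability $\alpha/4+o(1)$.

Apply Theorem 1 to the law of $\mathbf Y^\circ$, with $\eta=B=1$ and failure probability $\alpha/4$. Its remainder is at most $C'/\sqrt n$, with $C'$ independent of $\beta$. For large $\beta$,

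$$p^{-1}\|\hat\Sigma_{\hat\jmath}-\Sigma^\circ\|_F^2\le\delta/50+C'/\sqrt n\le\delta/25. \tag{10}$$

By (8), $L(\hat\Sigma_{\hat\jmath})\ge(3^{-1/2}-1/5)^2\delta\ge\delta/8$. Taking $\beta\ge8$ proves (i).

For (ii), Lemma 4 bounds every off-diagonal entry of $G$ by $2\lambda_0$. The candidates with $j\ge2$ are therefore diagonal and have loss $O(a_n^2)$. By (8) and (10), $\hat\jmath=1$. Now (8) and (9) give the bound for the refitted estimator. The total failure probability is at most $3\alpha/4+o(1)$. ∎

### S.5. Proof of Theorem 3

Apply Lemma 3 with $\mu=n^{-1/2}$, so that $w^2=2psn^{q/2-1}\ge1$. Fix $j$ and a small constant $\eta'>0$. Write
$$D=\hat\Sigma_j-\Sigma,\qquad d=\|D\|_F,\qquad F=(\hat\Sigma_j)_{\mathcal A^c}.$$

We use Markov's inequality at most four times for each $j$, each time with failure probability $\alpha/(4J)$. Lemma 1 is applied conditionally on $\omega$ and the training sample.

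**The part of $D$ other than $F$.** Since $D-F=D_{\mathcal A}-\Sigma_{\mathcal A^c}$, Lemma 1(a), Lemma 3 and (1) give

$$|W(D-F)|+|\langle D,\Gamma-\Sigma\rangle|\le C(wd+w^2). \tag{11}$$

**The effect of rescaling.** Define
$$\phi(\lambda)=\sum_{(u,v)\notin\mathcal A}(|(G_j)_{uv}|-\lambda)_+^2.$$
At $\lambda=\omega\lambda_j$, we have $\phi=\|F\|_F^2$ and $-\phi'=2|F|_1$. By Lemma 1(b), $|W(F)|\le\eta'\|F\|_F^2$ whenever $\|F\|_F^2\ge px_1$, where $x_1$ is a sufficiently large constant times $n^{-1/2}$.

Let $x_0>0$ be a deterministic number chosen below, and put $y=\|F\|_F^2+px_0$. As $\phi$ is nonincreasing, integration over $\omega$ gives

$$E_\omega\left[\frac{2|F|_1}{y}\,1\{\|F\|_F^2<px_1\}\right]\le\frac1{\lambda_j}\int_0^{px_1}\frac{dt}{t+px_0}=\frac{\log(1+x_1/x_0)}{\lambda_j}.$$

By Markov's inequality, in the remaining case $\|F\|_F^2<px_1$ we may therefore assume

$$n^{-1/2}|F|_1\le C\,\frac{\log(1+x_1/x_0)}{\sqrt{\log p}}\;y. \tag{12}$$

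**The case $r=4$.** Choose $x_0$ so that $\log(1+x_1/x_0)=c\sqrt{\log p}$. For small $c$, Lemma 1(a) and (12) give $|W(F)|\le\eta'y$. Moreover, $x_0\le CR_n$.

**The case $r>4$.** Take $x_0=C'(n^{-1}+R_n)$ with $C'\ge1$, so that $\log(1+x_1/x_0)\le C\log n$. Lemma 1(c) and (12) give

$$|W(F)|\le Cy\left(\frac{\log n}{\sqrt{\log p}}\right)^\theta\left(\frac p{ny}\right)^{(1-\theta)/2}.$$

Since $y\ge px_0$ and $\theta/(1-\theta)=2/(r-4)$, this is at most $\eta'y$ for large $C'$.

**Conclusion.** In all cases, $|W(F)|\le\eta'(2d^2+2w^2+px_0)$. Together with (11), this gives
$$|\langle D,\hat\Gamma_2-\Sigma\rangle|\le3\eta'd^2+C(w^2+px_0)$$
for every $j$. Insert this into (6), and choose $\eta'<1/6$ with $(1+6\eta')/(1-6\eta')\le1+\eta$. ∎

### S.6. Proof of Theorem 4

Use the construction of Section S.3 with $m=\lfloor1/(12\lambda_0)\rfloor$ and the levels
$$b_i=\lambda_0+i\delta/2,\qquad 0\le i\le i_*=\lceil2\lambda_0/\delta\rceil.$$
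Assign level $b_i$ to $\lfloor\rho^ip/(2m)\rfloor$ blocks, where $\rho\le1/2$ is a sufficiently small multiple of $\alpha$. Since $i_*\le1+2C_1\sqrt{\log p}/\beta$, we can choose $\beta$ so large that

$$e^{-\beta^2/(16\tau^2)}\le\rho,\qquad \rho^{i_*}\ge\rho\,e^{-\gamma\sqrt{\log p}/4}\ge\rho n^{-1/8}. \tag{13}$$

The number of blocks at each level tends to infinity. Hence the numbers $N_i$ of ordered inner pairs at the various levels satisfy $N_i\le2\rho^{i-k}N_k$ and $N_k\ge\rho^{i_*}pm/8$ for all $i,k$.

Fix $\lambda\in[\lambda_0,2\lambda_0]$, and choose $k$ with $b_k\le\lambda<b_k+\delta/2$. Work on the event of Lemma 4. All off-diagonal entries of $G$ are bounded by $4\lambda_0$, which proves the last assertion of the theorem.

The matrix $D=S_\lambda(G)-I$ has diagonal entries of size $O(a_n)$. On inner pairs it has entries $-x_{uv}$ with $0\le x_{uv}\le3\lambda_0$, and it vanishes elsewhere. Diagonal dominance gives $S_\lambda(G)\succeq I/2$, so $T_\lambda(G)=S_\lambda(G)$.

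**This candidate scores better than the true matrix.** By Lemma 1(a) and (1), for large $\beta$,
$$|\langle D,\hat\Gamma_2-\Sigma^\circ\rangle|\le\delta|D|_1/4$$
except with probability $\alpha/8$. Therefore

$$g:=\|I-\hat\Gamma_2\|_F^2-\|S_\lambda(G)-\hat\Gamma_2\|_F^2\ge\sum_{\rm inner}x_{uv}\big(\tfrac32\delta-x_{uv}\big)-O(pa_n^2). \tag{14}$$

A pair at level $k$ with $z_{uv}\le\delta/4$ has $x_{uv}\in[\delta/4,5\delta/4]$, and so contributes at least $5\delta^2/16$. By (13), the expected fraction of level-$k$ pairs with $z_{uv}>\delta/4$ is at most $3\rho$.

A negative term of the sum requires $x_{uv}>3\delta/2$, and its size is at most $x_{uv}^2$. At level $k+l$ we have $x_{uv}\le(\delta+l\delta/2+z_{uv})_+$. This gives two bounds, with absolute constants.

- For $l\ge1$, the expected negative part of a term is at most $Cl^2\delta^2$.
- For $l\le0$, a negative term requires $z_{uv}>(1+|l|)\delta/2$, and then $x_{uv}\le3z_{uv}$. By Cauchy–Schwarz, Lemma 4 and (13), its expected negative part is at most $C\delta^2\rho^{2(1+|l|)}$.

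Since $N_{k+l}\le2\rho^lN_k$, the negative parts have total expectation at most $C\rho\delta^2N_k$. By Markov's inequality, except with probability $\alpha/8$, at least half of the level-$k$ pairs have $z_{uv}\le\delta/4$ and the negative parts total at most $\delta^2N_k/32$. The sum in (14) is then at least $\delta^2N_k/8$.

Now $\delta^2m\asymp(n\log p)^{-1/2}$ and $a_n^2=O((\log n)^2/n)$. Together with (13), this gives, for large $n$ and uniformly in $\lambda$,
$$g\ge pn^{-1/2}e^{-\gamma\sqrt{\log p}/3}.$$

**The selected candidate is far from the true matrix.** Its score is at least as good, so $2\langle\hat\Sigma_{\hat\jmath}-I,\hat\Gamma_2-I\rangle\ge g$. Apply (7) to the law of $\mathbf Y$, with failure probability $\alpha/8$. When the two samples coincide, we get
$$g\le C\sqrt p\,n^{-1/4}\|\hat\Sigma_{\hat\jmath}-I\|_F.$$
Thus $L(\hat\Sigma_{\hat\jmath})\ge cn^{-1/2}e^{-2\gamma\sqrt{\log p}/3}$, which implies the claim for large $n$. The total failure probability is at most $5\alpha/8+o(1)$. ∎

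### S.7. Proofs of Theorem 5 and Corollary 1

Put $D_j=\tilde\Sigma_j-\Sigma$, $d_j=\|D_j\|_F$, $\Delta_j=\Delta(\tilde\Sigma_j)$ and $x_j=\|\hat\Sigma_j-\Sigma\|_F$. Take $w$ as in Lemma 3.

By (1), $|\Gamma-\Sigma|_{\max}\le\mu/2$. Lemma 1(a) and Chebyshev's inequality therefore give, with the stated probability,
$$|\langle D_j,\hat\Gamma_2-\Sigma\rangle|\le\mu|D_j|_1\quad\text{for all }j.$$
Combining this with (3) and (5), for every $j$,

$$\tfrac12d_{\tilde\jmath}^2-2wd_{\tilde\jmath}-2w^2\le\tfrac12d_j^2+2\mu\Delta_j+2wd_j+2w^2. \tag{15}$$

The objective defining $T_{2\mu}$ is 1-strongly convex, and $\Sigma$ is feasible. Hence

$$\tfrac12d_j^2+2\mu\Delta_j\le\tfrac12x_j^2. \tag{16}$$

By (5), $\mu\Delta_j\ge-2wd_j-2w^2$, so (16) implies $d_j\le x_j+9w$. Substituting this and (16) into (15) yields
$$(d_{\tilde\jmath}-2w)^2\le x_j^2+4wx_j+48w^2\le(x_j+7w)^2.$$
Thus $d_{\tilde\jmath}\le x_j+9w$. Since $9\sqrt2<13$, Theorem 5 follows.

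For Corollary 1, Lemma 2, a union bound and (1) give a fixed integer $j_0$ such that $|\hat\Gamma_{1,H}-\Sigma|_{\max}\le\lambda:=j_0a_n$ with probability tending to one. Eventually $j_0\le J$ and $\lambda\le1$. Comparing the M-COAT objective at $\hat\Sigma_{j_0}$ and at $\Sigma$ gives
$$\tfrac12x_{j_0}^2\le\lambda|\hat\Sigma_{j_0}-\Sigma|_1-\lambda\Delta(\hat\Sigma_{j_0}).$$
By (5) with $\lambda$ in place of $\mu$, we get $x_{j_0}^2=O(ps\lambda^{2-q})$. Now apply Theorem 5, whose failure probability is $O(J/\log p)=o(1)$. ∎
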